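\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,tikz,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Nearly equilateral triangles create exponential ascents\\ at treedepth three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strict local search improves an assignment one variable at a time, and it can take very many steps even when the variables hardly interact.
Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez showed that a binary Boolean valued constraint satisfaction problem (VCSP) on a windmill of $2n$ triangles, a graph of treedepth three with $4n+1$ vertices, can have an ascent of length $10\cdot2^n-9$.
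Their proof recursively nests an eleven-step ascent of a five-variable gadget.
We give a simpler proof with no recursion.
Each triangle is a Max-Cut instance with edge weights $W-1$, $W$, $W+1$, and the ascent counts down in binary, using the two halves of the windmill in turn.
On the same graph, this gives (1) a longer ascent, of length $(4n+2)2^n+2n-1$, and (2) weights of size $O(n2^n)$ instead of $11^n$.
\end{abstract}

\section{Introduction}

How long a local search can run is a question about paths in a fitness landscape.
Let $V$ be a finite set of Boolean variables and $f:\{0,1\}^V\to\mathbb Z$ a \emph{fitness function} that we wish to maximise.
A \emph{flip} changes the value of one variable, and it is \emph{improving} if it strictly increases $f$.
An assignment with no improving flip is a \emph{local peak}.
An \emph{ascent} is a sequence of improving flips that ends at a local peak, and its \emph{length} is the number of flips.
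We are interested in how little structure $f$ needs for an exponentially long ascent to exist, and in how easily such an ascent can be explained.

\subsection{Fitness landscapes and their constraint graphs}

A \emph{binary Boolean VCSP} presents a fitness function as a polynomial with integer weights,
\[
f(x)=w_\emptyset+\sum_{u}w_ux_u+\sum_{\{u,v\}}w_{uv}x_ux_v .
\]
Its \emph{constraint graph} has vertex set $V$ and an edge $uv$ whenever $w_{uv}\ne0$.
We will mostly use \emph{cut constraints}, which are positive multiples of
\[
x_u\oplus x_v=x_u+x_v-2x_ux_v .
\]
This expression is $1$ if $x_u\neq x_v$ and $0$ otherwise, so a sum of cut constraints is a weighted Max-Cut instance.

The \emph{treedepth} of a connected graph is the least number of levels in a rooted tree on its vertices such that every edge of the graph joins a vertex to one of its ancestors.
A \emph{windmill} is a union of triangles that share one vertex, the \emph{centre}, and are otherwise disjoint.

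\subsection{Prior constructions for long ascents}

If the constraint graph of a binary Boolean VCSP is a tree, every ascent has at most quadratic length~\cite{KCJ}.
Most sparse instances with exponential ascents are chains of gadgets.
There are chains in which some ascent is exponential~\cite{MT,KCJ}, in which the steepest ascent is exponential~\cite{HL,KVA}, and in which all ascents from a given start are exponential~\cite{MT,MS,KV}.

Cohen et al.~\cite{CJKMV} discovered that the gadgets need only share a single variable.
Their main result (Example~3 and Theorem~4 of~\cite{CJKMV}) is a binary Boolean VCSP on the windmill of $2n$ triangles with an ascent of length $10\cdot2^n-9$.
Their gadget is a pair of triangles carrying eleven weights.
They tabulate an eleven-step ascent of this gadget and check that, at two of the steps, the subproblem induced on the centre and the lighter gadgets is exactly the next smaller instance.
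Induction on $n$ then gives the result.
Later work treats the vertex cover number~\cite{K} and paths over larger domains~\cite{HHH}; we know of no other proof of the windmill result.

\subsection{Our contribution}

We keep the graph and choose the weights so that every triangle behaves in the same way.
A triangle has four phases, which it can climb whenever we like, and flipping the centre shifts every phase by two.
These two facts are enough to run a counter.
\begin{description}
\item[Example~\ref{ex:windmill}:] A windmill of $2n$ triangles of cut constraints, with one additional unary constraint.
\item[Theorem~\ref{thm:main}:] An ascent of length $(4n+2)2^n+2n-1\ge10\cdot2^n-9$ in this windmill.
\end{description}
The whole proof is in Section~\ref{sec:main}, and Table~\ref{tab:compare} compares it with the original.
Section~\ref{sec:original} is a supplement, which reads the ascent for the particular weights of~\cite{CJKMV} as a counter too.
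Section~\ref{sec:consequences} records some consequences.

\begin{table}[ht]
\centering
\begin{tabular}{l||c|c}
 & Cohen et al.~\cite{CJKMV} & Section~\ref{sec:main}\\
\hline
Gadget & two triangles, eleven weights & one triangle, three cut weights\\
Gadget values to check & $12$ & $4$\\
Argument & recursion on induced subproblems & one round, repeated\\
Largest weight & $11^n$ & $O(n2^n)$\\
Length of ascent & $10\cdot2^n-9$ & $(4n+2)2^n+2n-1$
\end{tabular}
\caption{Two constructions on the windmill with $4n+1$ vertices.}
\label{tab:compare}
\end{table}

The windmill, the use of two triangles for each doubling, and the idea of resetting gadgets through the centre all come from~\cite{CJKMV}.
Binary counters are a standard source of long ascents; see~\cite{CCKW} and \cite[Example~14]{CJKMV}, both of which use constraints of higher arity.
What we add is the four-phase triangle and the alternation between two copies of the counter.

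\section{Longest ascent: a windmill that counts down}
\label{sec:main}

\begin{example}\label{ex:windmill}
Let $n\ge1$ and $M=4n+1$.
Take a centre variable $c$ and, for each $\tau=(j,k)\in\{0,1\}\times\{1,\dots,n\}$, two more variables $a_\tau$ and $b_\tau$.
We call $\{c,a_\tau,b_\tau\}$ the \emph{triangle} $\tau$.
Put $W_\tau=2^{k-1}M$ and
\begin{equation}\label{eq:f}
f(x)=Mx_c+\sum_\tau\Big((W_\tau-1)(x_c\oplus x_{a_\tau})+W_\tau(x_{a_\tau}\oplus x_{b_\tau})+(W_\tau+1)(x_{b_\tau}\oplus x_c)\Big).
\end{equation}
This is a binary Boolean VCSP on $4n+1$ variables, and its constraint graph is the windmill of $2n$ triangles.
\end{example}

In each triangle, either all three variables agree and no edge is cut, or one variable is the odd one out and its two edges are cut.
We number these four \emph{phases} as in Table~\ref{tab:phases}.

\begin{table}[ht]
\centering
\begin{tikzpicture}[baseline=(current bounding box.center),
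  v/.style={circle,draw,minimum size=20pt,inner sep=0pt}]
\node[v] (c) at (0,0) {$c$};
\node[v] (a) at (-1,1.6) {$a_\tau$};
\node[v] (b) at (1,1.6) {$b_\tau$};
\draw (c) -- node[left] {\scriptsize$W_\tau-1$} (a);
\draw (a) -- node[above] {\scriptsize$W_\tau$} (b);
\draw (b) -- node[right] {\scriptsize$W_\tau+1$} (c);
\end{tikzpicture}
\quad
\begin{tabular}{l|cccc}
Phase & $0$ & $1$ & $2$ & $3$\\
\hline
Odd one out & none & $a_\tau$ & $c$ & $b_\tau$\\
$(x_{a_\tau}\oplus x_c,\ x_{b_\tau}\oplus x_c)$ & $00$ & $10$ & $11$ & $01$\\
Contribution to $f$ & $0$ & $2W_\tau-1$ & $2W_\tau$ & $2W_\tau+1$
\end{tabular}
\caption{The triangle $\tau$, with its cut weights, and its four phases.}
\label{tab:phases}
\end{table}

Consecutive bit pairs in the table differ in one bit, the contributions increase from left to right, and flipping $c$ complements both bits. Hence:
\begin{itemize}
\item[(A)] A triangle in phase $p<3$ can be \emph{raised} to phase $p+1$ by an improving flip of $a_\tau$ or $b_\tau$. No other triangle is affected.
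\item[(B)] Flipping $c$ exchanges phases $0\leftrightarrow2$ and $1\leftrightarrow3$ in every triangle.
\end{itemize}
So a flip of $c$ earns $2W_\tau$ from each triangle that leaves phase $0$ and pays $2W_\tau$ for each triangle that enters it, while the other triangles hardly matter.
We will always pay a little less than we earn.

\begin{theorem}\label{thm:main}
The VCSP of Example~\ref{ex:windmill} has an ascent of length $(4n+2)2^n+2n-1$ from the all-zero assignment.
In particular, it has an ascent of length $10\cdot2^n-9$.
\end{theorem}

\begin{proof}
Let $T=2^{n+1}-1$. Write each $t\in\{0,\dots,T\}$ in binary as $t=\sum_{k=0}^n t_k2^k$, and define the set of triangles
\[
S_t=\{(t_0,k)\;:\;1\le k\le n,\ t_k=1\}.
\]
Thus the last digit of $t$ selects one half of the windmill, and the other digits are written in that half.
Consecutive numbers use different halves, so $S_t$ and $S_{t-1}$ are disjoint. By the choice of weights,
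\begin{equation}\label{eq:value}
Mt_0+\sum_{\tau\in S_t}2W_\tau=Mt .
\end{equation}
Say that an assignment is \emph{ready for $t$} if $x_c=1-t_0$, all triangles of $S_t$ are in phase $0$, and no triangle is in phase $3$.
The all-zero assignment is ready for $T$.

\medskip\noindent\textbf{Round $t$:}
Suppose that the assignment is ready for $t\ge1$. Put $s=t-1$, and let $R$ be the set of triangles outside $S_t\cup S_s$.
Using (A), raise the triangles of $S_s$ to phase $2$ and those of $R$ to phase $3$. Then flip $c$.
By (B), this flip changes the phases as follows:
\[
S_t:\ 0\to2,\qquad S_s:\ 2\to0,\qquad R:\ 3\to1 .
\]
The new assignment is therefore ready for $s$. The flip of $c$ is improving, since by~\eqref{eq:value} and $|R|\le 2n$ it changes the fitness by
\[
M(t_0-s_0)+\sum_{\tau\in S_t}2W_\tau-\sum_{\tau\in S_s}2W_\tau-2|R|\;=\;M-2|R|\;\ge\;1 .
\]

Perform rounds $T,T-1,\dots,1$, and then raise every triangle to phase $3$.
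Now $x_c=1$ and each triangle makes its largest possible contribution, so we have reached a global maximum of $f$.

\medskip\noindent\textbf{Length:}
The centre flips $T$ times.
To count the other flips, follow the sum of all the phases, which starts at $0$ and ends at $6n$.
The flip of $c$ in round $t$ lowers this sum by $2(2n-|S_t|)-2|S_t|=4n-4|S_t|$, and every flip of another variable raises it by $1$.
Each digit $t_k$ equals $1$ for $2^n$ values of $t$, so $\sum_{t=1}^T|S_t|=n2^n$. The length of the ascent is therefore
\[
T+6n+4nT-4n2^n=(4n+2)2^n+2n-1 .
\]
This exceeds $10\cdot2^n-9$, as $13>11$ for $n=1$ and $4n+2\ge10$ for $n\ge2$.
The last $10\cdot2^n-9$ flips form an ascent of exactly that length.
\end{proof}

For instance, when $n=1$ we have $M=5$, and the four phases of either triangle contribute $0,9,10,11$.
The fitness values along the ascent are
\[
0,\ 9,\ 10,\ \mathbf{15},\ 16,\ \mathbf{19},\ 20,\ 21,\ 22,\ \mathbf{23},\ 24,\ 25,\ 26,\ 27,
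\]
where the bold values are reached by flipping the centre.

\section{Longest ascent: the original weights}
\label{sec:original}

Theorem~4 of~\cite{CJKMV} is worded for one specific instance, called $\mathcal C_{\le n}$.
To cover that wording as well, we show that this instance also runs a counter.
The gadget values and the ascent in this section are those of~\cite{CJKMV}; only the description without recursion is different.
Nothing else in this paper depends on this section.

The instance $\mathcal C_{\le n}$ has a centre $c$ and $n$ gadgets with assignments $y^1,\dots,y^n\in\{0,1\}^4$.
Its fitness is $11^nx_c+\sum_k11^{k-1}\big(g(y^k)-x_ch(y^k)\big)$, where
\[
g(y)=y_1+y_2+3y_3+y_4+2y_1y_2-2y_3y_4,\qquad h(y)=2y_1+4y_2+4y_3+2y_4 .
\]
Since $11^n=1+10\sum_{k=1}^n11^{k-1}$, the fitness equals $x_c+\sum_k11^{k-1}G_{x_c}(y^k)$, with $G_0=g$ and $G_1=g+10-h$.
Each gadget will advance around the following cycle, in which positions $8$ and $0$ coincide.
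\[
\begin{array}{c|ccccccccc}
\text{position}&0&1&2&3&4&5&6&7&8\\ \hline
y&0000&0001&0011&0111&1111&1110&1100&1000&0000\\
G_0&0&1&2&3&6&7&4&1&0\\
G_1&10&9&6&3&4&7&8&9&10
\end{array}
\]

\begin{proposition}[Cohen et al.~\cite{CJKMV}]
The instance $\mathcal C_{\le n}$ has an ascent of length $10\cdot2^n-9$.
\end{proposition}

\begin{proof}
Each step from position $0$ up to $5$ is improving when $x_c=0$, and each step from $3$ up to $8$ is improving when $x_c=1$.
Read positions $3$ and $5$, where $G_0=G_1$, as the digits zero and one.

From the all-zero assignment, advance every gadget to position $3$.
Whenever $x_c=0$ and all gadgets show digits, flip $c$, which gains $1$.
If some gadget shows zero, let $k$ be the first such gadget.
Advance it to position $4$ and the earlier gadgets to position $8$, and flip $c$ back. This flip gains
\[
-1+2\cdot11^{k-1}-10\sum_{i=1}^{k-1}11^{i-1}=11^{k-1}.
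\]
Now advance gadget $k$ to position $5$ and the earlier gadgets from $0$ to $3$.
The binary number shown has increased by one, and we repeat.
If instead all gadgets show one, advance them all to position $8$ and stop.
This is a local peak: flipping $c$ loses $11^n$, and flipping any other variable loses fitness because $g(y)<h(y)$ for each unit vector $y$.

The centre flips $2^{n+1}-1$ times and gadget $k$ makes $2^{n-k}$ laps of eight flips, for a total of $2^{n+1}-1+8(2^n-1)=10\cdot2^n-9$.
\end{proof}

\section{Consequences for local search at treedepth three}
\label{sec:consequences}

Example~\ref{ex:windmill} keeps the two structural features emphasised in~\cite{CJKMV}.

\begin{proposition}\label{prop:structure}
The constraint graph of Example~\ref{ex:windmill} has treedepth three.
If $x_c$ is held at either value, every sequence of improving flips has length at most $6n$.
\end{proposition}

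\begin{proof}
Take $c$ as the root, each $a_\tau$ as a child of $c$, and $b_\tau$ as the child of $a_\tau$.
This tree has three levels, and a graph containing a triangle needs at least three.
With $x_c$ fixed, each improving flip increases the sum of the phases, which lies between $0$ and $6n$.
\end{proof}

Only one term of~\eqref{eq:f} is not a cut constraint.
The usual exchange of a unary constraint for an edge therefore costs just one pendant vertex.

\begin{corollary}
For every $n\ge1$ there is a Max-Cut instance of treedepth three, with $4n+2$ vertices and positive integer weights of size $O(n2^n)$, that has an ascent of length $(4n+2)2^n+2n-1$.
\end{corollary}

\begin{proof}
Add a variable $d$ and replace $Mx_c$ by $M(x_c\oplus x_d)$.
With $x_d=0$, the flips of Theorem~\ref{thm:main} have the same gains as before, and they end at a maximum cut.
In the tree of Proposition~\ref{prop:structure}, make $d$ a child of $c$.
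\end{proof}

Finally, the range of fitness values is close to the smallest possible for an ascent of this length.
The function~\eqref{eq:f} takes integer values between $0$ and
\[
M+\sum_\tau(2W_\tau+1)=M(2^{n+2}-3)+2n<4(4n+1)2^n .
\]
So the steps of our ascent gain less than $4$ on average, and no ascent in this landscape is four times as long.

\section{Conclusion}

The exponential ascent on a windmill has a short explanation.
One half of the windmill holds a number while the next smaller number is prepared in the other half, and a flip of the centre trades the first number for the second at a profit.
Triangles with nearly equal cut weights are all that this requires.
Our ascent postpones large gains, since it leaves the triangles of $S_t$ in phase $0$ while it raises the others.
It therefore does not settle the question, raised in~\cite{CJKMV}, of whether a \emph{steepest} ascent can be exponential at treedepth three.

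\end{document}
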